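# Sharp Comparison of Bisimulation Metrics for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

# Abstract

Ferns constructed a class of bisimulation metrics on a finite Markov decision process (MDP), one for each monotone subadditive rule for combining reward distances with transition distances. On any one MDP these metrics agree up to a constant factor, which may depend on the rewards and probabilities. We ask when the factor can be bounded in terms of the number of states, $n$, alone.

We show that a member of the class agrees in this sense with the standard reinforcement learning (RL) metrics exactly when its rule is Lipschitz in the reward distances and a strict contraction in the transition distances. The factor is then at most exponential in $n$. For normalized RL metrics with discounts $c<c'$, the second exceeds the first by a factor of at most $\big(\frac{c'(1-c)}{c(1-c')}\big)^{n-2}$, and this is sharp.

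We also compare an RL metric of discount $c$ with the iterates that compute it from zero. After $n-1$ iterations every distance has reached the fraction $(1-c)^{n-1}$ of its limit, which is again sharp. After $k$ iterations the worst relative error over all $n$-state MDPs lies between $p$ and $ep$, where $p=\Pr(\mathrm{Binomial}(k,1-c)<n-1)$.

# Chapter 1

# Introduction

Here are three situations that arise when distances are assigned to the states of an MDP.

- *Choosing a metric.* One modeller uses discount $0.5$ and averages over actions. Another uses discount $0.9$ and maximizes over actions. They agree on which states are at distance zero. The first finds two states extremely close, and would like to know what the second will find.

- *Stopping a computation.* A model contains rare transitions, so some of its distances are tiny. The usual stopping rule controls absolute error and certifies no significant digit of those distances. One would like a number of iterations that gives every distance to within one percent.

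- *Using a cheaper solver.* Each iteration solves many transportation problems. A solver with a small relative error may be much faster, but its output becomes the cost function of the next iteration. One would like to know how far the errors compound.

Each situation asks for a bound on the ratio of two metrics. Ferns's thesis [5] provides a natural setting for the question. It builds a whole class of bisimulation metrics, and notes that any two are within a constant factor of each other. The constant given there is the reciprocal of the smallest positive distance, which can be arbitrarily large even with two states. Can the constant be made independent of the rewards and transition probabilities?

In this work we determine which members of the class are comparable in this sense with the RL metrics. The main tool is an inequality for approximate fixed points. If $F$ is the functional defining an RL metric with discount $c$ on $n$ states, and $u,v$ are 1-bounded pseudometrics, then for $c<\lambda\le\mu$,

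$$F(u)\ge\lambda u\ \text{ and }\ F(v)\le\mu v\quad\Longrightarrow\quad u\le\Big(\frac{\mu-c}{\lambda-c}\Big)^{n-1}v .$$

The constant is the best possible. Although the fixed point equation has $\binom n2$ unknowns, the triangle inequality brings the exponent down to $n-1$, the number of edges in a spanning tree. The same number governs the iteration. For a fixed discount and a fixed relative accuracy, $(1+o(1))\,n/(1-c)$ iterations always suffice, and that many are sometimes needed.

## 1.1 Outline

- Chapter 2 recalls the class of metrics and introduces an example.
- Chapter 3 proves the comparison inequality, classifies the members of the class, and bounds the relative error of the iteration.
- Chapter 4 gives the corresponding lower bounds.
- Chapter 5 discusses earlier work and what remains open.

# Chapter 2

# Background

## 2.1 Markov Decision Processes and Metrics

Fix a finite set of actions $A$. An MDP has a set $S$ of $n\ge2$ states and, for each $s\in S$ and $a\in A$, a reward $r^a_s\in[0,1]$ and a probability distribution $P^a_s$ on $S$. Throughout, $N=n-1$.

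Let $\mathcal M$ be the set of pseudometrics on $S$ with values in $[0,1]$. We often denote a pair of states by a single letter $x$. Inequalities between functions on pairs are pointwise. This reverses the order used in [5], so its greatest fixed points are our least fixed points.

**Definition 2.1.1.** For $u\in\mathcal M$ and distributions $P,Q$ on $S$, the *Kantorovich distance* is

$$u(P,Q)=\min_\omega\sum_{s,t}\omega(s,t)\,u(s,t),$$

where $\omega$ ranges over the couplings of $P$ and $Q$.

## 2.2 A Class of Bisimulation Metrics

**Definition 2.2.1.** An *underlying function* is a map $\phi:[0,1]^A\times[0,1]^A\to[0,1]$ such that, for all $\xi,\xi',\zeta$ in its domain,

1. $\phi(\xi)=0$ iff $\xi=0$;
2. $\zeta\le\xi+\xi'$ implies $\phi(\zeta)\le\phi(\xi)+\phi(\xi')$.

Its functional is

$$F^\phi(u)(s,t)=\phi\Big(\big(|r^a_s-r^a_t|\big)_{a\in A},\ \big(u(P^a_s,P^a_t)\big)_{a\in A}\Big).$$

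The thesis allows other distances between rewards. We always use the absolute difference.

**Theorem 2.2.2** ([5], theorem 3.1.6). *$F^\phi$ is a monotone map of $\mathcal M$ into itself. Its least fixed point $m^\phi$ vanishes exactly on the pairs of bisimilar states.*

By the Knaster–Tarski theorem, $F^\phi(v)\le v$ implies $m^\phi\le v$. In particular, $\phi\le\psi$ implies $m^\phi\le m^\psi$.

Given $c_R,c_T\in(0,1)$ with $c_R+c_T\le1$, the *RL metric* $m^{c_R,c_T}$ is the metric with underlying function

$$\phi(\rho,\tau)=\max_{a\in A}\,(c_R\rho_a+c_T\tau_a).$$

We call $c_T$ its *discount*, and we call the metric *normalized* if $c_R=1-c_T$.

Two numbers attached to $\phi$ will matter. With $\mathbf 1$ the vector of ones, put

$$b(\phi)=\sup_{0<z\le1}\frac{\phi(z\mathbf 1,0)}{z},\qquad c(\phi)=\sup_{0<z\le1}\frac{\phi(0,z\mathbf 1)}{z}.$$

By property 2, these are the Lipschitz constants of $\phi$ in its first and second arguments, for the supremum norm. They are positive and may be infinite. For an RL metric they equal $c_R$ and $c_T$.

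Every underlying function is monotone. Applying property 2 inductively to the vectors $\min(l\xi,\mathbf 1)$ also gives

$$\zeta\le l\xi\ \Longrightarrow\ \phi(\zeta)\le l\,\phi(\xi)\qquad(l=1,2,\dots).\tag{2.1}$$

## 2.3 An Example

**Definition 2.3.1.** For $\sigma,\epsilon\in(0,1]$, the *ladder* $L_n(\sigma,\epsilon)$ is the following MDP on the states $0,1,\dots,N$. All actions behave alike. States $0$ and $1$ are absorbing. A state $j\ge2$ moves to $j-1$ with probability $\epsilon$ and otherwise stays where it is. State $1$ has reward $\sigma$, and the other states have reward zero.

A distribution has only one coupling with a point mass. So for every $u\in\mathcal M$ and $j\ge2$,

$$u(P^a_1,P^a_0)=u(1,0),\qquad u(P^a_j,P^a_0)=(1-\epsilon)\,u(j,0)+\epsilon\,u(j-1,0).\tag{2.2}$$

For small $\epsilon$, the RL distance from $j\ge1$ to $0$ is of order $\epsilon^{j-1}$. The ladder thus has $n-1$ widely separated scales of distance.

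# Chapter 3

# Comparing Metrics for Finite Markov Decision Processes

## 3.1 Discounted Functionals

We first isolate the property of the RL functional that the proofs use.

**Definition 3.1.1.** Let $0<c<1$. A map $F:\mathcal M\to\mathcal M$ is *$c$-discounted* if, for all $u,v\in\mathcal M$, $\alpha\in[0,1]$ and $z\ge0$,

$$\alpha u\le v+z\quad\Longrightarrow\quad\alpha F(u)\le F(v)+cz.\tag{3.1}$$

Taking $\alpha=1$ shows that such a map is monotone and is a contraction in the supremum norm. It therefore has a unique fixed point $m$, and the iterates $m_0=0$, $m_{k+1}=F(m_k)$ increase to $m$.

Call $\phi$ *subhomogeneous* if $\phi(\alpha\xi)\ge\alpha\phi(\xi)$ for all $\alpha\in[0,1]$. The underlying functions of the RL metrics are subhomogeneous.

**Lemma 3.1.2.** *If $\phi$ is a subhomogeneous underlying function and $c(\phi)\le c<1$, then $F^\phi$ is $c$-discounted.*

*Proof.* Suppose $\alpha u\le v+z$. Since $u\le1$, we may assume $z\le1$. Summing against a coupling that is optimal for $v$ gives $\alpha u(P,Q)\le v(P,Q)+z$. (This step is essentially lemma 2.4.5 of [5].)

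Fix a pair of states. Let $\rho$ be its vector of reward distances, and let $\tau_u,\tau_v$ be its vectors of Kantorovich distances. Then

$$\alpha\phi(\rho,\tau_u)\le\phi(\alpha\rho,\alpha\tau_u)\le\phi(\rho,\tau_v)+\phi(0,z\mathbf 1)\le\phi(\rho,\tau_v)+cz.\qquad\square$$

## 3.2 A Comparison Inequality

The exponent $n-1$ comes from the following lemma. Informally, among $n$ pairs of states it is impossible for each to be longer than all the later ones put together.

**Lemma 3.2.1.** *Let $y_1\le\dots\le y_{N+1}$ be pseudometrics on $S$. Let $x_0,\dots,x_N$ be pairs of states and $t_0,\dots,t_N$ real numbers such that*

$$y_{j+1}(x_j)\ge t_j\quad(0\le j\le N),\qquad y_j(x_j)\le t_{j-1}-t_j\quad(1\le j\le N).$$

*Then $t_N\le0$.*

*Proof.* Start with the empty graph on $S$ and insert $x_N,x_{N-1},\dots,x_0$ as undirected edges, in that order. There are $N+1$ insertions, and the number of components can fall at most $N$ times. So for some $j$, the two states of $x_j$ are joined by a simple path, possibly empty, of edges $x_i$ with $i>j$. By the triangle inequality,

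$$t_j\le y_{j+1}(x_j)\le\sum_{i>j}y_{j+1}(x_i)\le\sum_{i>j}y_i(x_i)\le t_j-t_N.\qquad\square$$

To compare $u$ with $v$, we shrink $u$ repeatedly by a fixed factor. At each stage we record the pair at which it exceeds $v$ by the most.

**Theorem 3.2.2.** *Let $F$ be $c$-discounted and let $c<\lambda\le\mu$. If $u,v\in\mathcal M$ satisfy $F(u)\ge\lambda u$ and $F(v)\le\mu v$, then*

$$u\le\Big(\frac{\mu-c}{\lambda-c}\Big)^{n-1}v.$$

*Proof.* We may assume $\lambda<\mu$, since the case of equality follows by letting $\mu$ decrease to $\lambda$. Put

$$\beta=\frac{\lambda-c}{\mu-c}\in(0,1),\qquad\theta=\frac{\beta}{1-\beta}=\frac{\lambda-c}{\mu-\lambda}.$$

For $0\le j\le N$, let $z_j$ be the maximum of $\beta^ju-v$ over $S\times S$, and let $x_j$ attain it. The diagonal shows that $z_j\ge0$.

Since $\beta^ju\le v+z_j$, property (3.1) gives

$$\lambda\beta^ju\le\beta^jF(u)\le F(v)+cz_j\le\mu v+cz_j.$$

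At $x_j$ the left side equals $\lambda(v(x_j)+z_j)$. Rearranging, we obtain

$$v(x_j)\ge\theta z_j.$$

For $j\ge1$, the definition of $z_{j-1}$ gives

$$v(x_j)+z_j=\beta\cdot\beta^{j-1}u(x_j)\le\beta\big(v(x_j)+z_{j-1}\big).$$

Hence $(1-\beta)v(x_j)\le\beta z_{j-1}-z_j\le\beta(z_{j-1}-z_j)$, that is,

$$v(x_j)\le\theta z_{j-1}-\theta z_j.$$

Lemma 3.2.1 now applies with every $y_j$ equal to $v$ and $t_j=\theta z_j$. It yields $z_N\le0$, which says that $\beta^Nu\le v$. □

A first consequence is that a proposed metric can be certified to relative accuracy with one application of $F$.

**Corollary 3.2.3.** *Let $F$ be $c$-discounted with fixed point $m$. If $v\in\mathcal M$ and $|F(v)-v|\le\eta v$, where $0\le\eta<1-c$, then*

$$\Big(1-\frac{\eta}{1-c}\Big)^{n-1}v\ \le\ m\ \le\ \Big(1+\frac{\eta}{1-c}\Big)^{n-1}v.$$

*Proof.* Apply the theorem to $(v,m)$ with $(\lambda,\mu)=(1-\eta,1)$, and to $(m,v)$ with $(\lambda,\mu)=(1,1+\eta)$. □

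## 3.3 Comparing Members of the Class

**Corollary 3.3.1.** *Let $\phi$ and $\psi$ be underlying functions with $\phi\le K\psi$, where $K\ge1$. If $\phi$ is subhomogeneous and $c=c(\phi)<1$, then*

$$m^\phi\le\Big(\frac{K-c}{1-c}\Big)^{n-1}m^\psi.$$

*Proof.* We have $F^\phi(m^\psi)\le KF^\psi(m^\psi)=Km^\psi$. Apply theorem 3.2.2 to $F^\phi$ with $\lambda=1$ and $\mu=K$. □

For example, replacing the maximum over actions in an RL metric by the average lowers distances by a factor of at most $\big(\frac{|A|-c_T}{1-c_T}\big)^{n-1}$. The effect of changing the discount is as follows.

**Corollary 3.3.2.** *Let $0<c<c'<1$ and $R=\frac{c'(1-c)}{c(1-c')}$. Then*

$$\frac{1-c'}{1-c}\,m^{1-c,\,c}\ \le\ m^{1-c',\,c'}\ \le\ R^{\,n-2}\,m^{1-c,\,c}.$$

*Proof.* By induction on the iterates, $m^{c_R,c_T}$ is proportional to $c_R$. The left side is therefore $m^{1-c',\,c}$, and the first inequality follows by monotonicity in the underlying function.

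Let $\phi$ underlie $m^{1-c',\,c'}$, and put $K=c'/c$. Then $\phi/K$ underlies the RL metric with weights $(1-c')/K$ and $c$, which is $R^{-1}m^{1-c,\,c}$. Since $(K-c')/(1-c')=R$, corollary 3.3.1 gives the second inequality. □

We can now answer the question of chapter 1 for the whole class. No continuity or subhomogeneity is assumed.

**Theorem 3.3.3.** *Fix the weights of an RL metric $m=m^{c_R,c_T}$, and let $\phi$ be any underlying function.*

1. *There is a constant $C$ such that $m\le C^{n-1}m^\phi$ on every MDP.*
2. *The following are equivalent:*
   - *(a) $b(\phi)<\infty$ and $c(\phi)<1$;*
   - *(b) there is a constant $C$ such that $m^\phi\le C^{n-1}m$ on every MDP;*
   - *(c) there is a constant $C$ such that $m^\phi\le Cm$ on every MDP with three states.*

*The constants depend only on $\phi$, $c_R$ and $c_T$.*

*Proof.* Let $\phi_0$ underlie $m$, and let $\|\cdot\|$ be the supremum norm.

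For the first item, put $\kappa=\frac12\min_i\phi(e_i)$, where the $e_i$ are the coordinate vectors. Then $0<\kappa\le\frac12$. For $z\in(0,1]$, (2.1) gives

$$\phi(e_i)\le\lceil1/z\rceil\,\phi(ze_i)\le(2/z)\,\phi(ze_i).$$

By monotonicity, $\phi(\xi)\ge\kappa\|\xi\|\ge\kappa\phi_0(\xi)$. Apply corollary 3.3.1 to the pair $(\phi_0,\phi)$ with $K=1/\kappa$.

Next assume (a), and put

$$\psi(\rho,\tau)=\min\big(1,\ b(\phi)\|\rho\|+c(\phi)\|\tau\|\big).$$

This is a subhomogeneous underlying function with $c(\psi)=c(\phi)<1$. Property 2 gives $\phi\le\psi$, so $m^\phi\le m^\psi$. Also $\psi\le K\phi_0$ for $K=1+b(\phi)/c_R+c(\phi)/c_T$. Corollary 3.3.1, applied to $(\psi,\phi_0)$, proves (b). Clearly (b) implies (c).

Finally assume (c). On the ladder $L_3(\sigma,\epsilon)$, equations (2.2) give

$$m(1,0)=\frac{c_R\sigma}{1-c_T}\le\sigma,\qquad m(2,0)=\frac{c_T\epsilon\; m(1,0)}{1-c_T+c_T\epsilon}\le\frac{\epsilon}{1-c_T}.$$

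Thus $\phi(\sigma\mathbf 1,0)\le m^\phi(1,0)\le C\sigma$ for every $\sigma$, and $b(\phi)\le C$.

Now take $\sigma=1$. Write $g(z)=\phi(0,z\mathbf 1)$, $D=\phi(\mathbf 1,0)>0$ and $C'=C/(1-c_T)$. The number $t=m^\phi(2,0)$ satisfies $t\le C'\epsilon$. By (2.2), it also satisfies $t=g(h)$, where

$$h=(1-\epsilon)t+\epsilon\,m^\phi(1,0).$$

Since $D\le m^\phi(1,0)\le1$, we have $0<h\le(C'+1)\epsilon$ and $h\ge(1-\epsilon+D/C')\,t$. For any $z\in(0,1]$, (2.1) then gives

$$g(z)\le\lceil z/h\rceil\,g(h)\le(z+h)\,\frac th\le\frac{z+(C'+1)\epsilon}{1-\epsilon+D/C'}.$$

Letting $\epsilon\to0$ shows that $c(\phi)\le(1+D/C')^{-1}<1$. □

## 3.4 Relative Error of the Iterates

In this section $F$ is $c$-discounted, $m$ is its fixed point, $m_k=F^k(0)$, and $q=1-c$.

Partition refinement separates all inequivalent states within $n-1$ rounds. The metric iteration does more. By that time, every distance has reached a definite fraction of its limit.

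**Theorem 3.4.1.** $m_{n-1}\ge(1-c)^{n-1}m$.

*Proof.* For $0\le j\le N$, let $z_j\ge0$ be the maximum of $q^jm-m_j$, and let $x_j$ attain it. By (3.1),

$$q^jm\le m_{j+1}+cz_j.\tag{3.2}$$

At $x_j$ the left side is at least $z_j$, so $m_{j+1}(x_j)\ge qz_j$. For $j\ge1$, inequality (3.2) with index $j-1$ gives

$$m_j(x_j)+z_j=q\cdot q^{j-1}m(x_j)\le q\,m_j(x_j)+qc\,z_{j-1}.$$

Therefore

$$m_j(x_j)\le qz_{j-1}-z_j/c\le qz_{j-1}-qz_j.$$

Lemma 3.2.1, with $y_j=m_j$ and $t_j=qz_j$, gives $z_N\le0$. □

For the later iterates, let $\mathrm{err}_k$ be the least nonnegative number such that

$$m_k\ge(1-\mathrm{err}_k)\,m.$$

Let $B_k$ be the number of successes in $k$ independent trials with success probability $q$, and put

$$p_k=\Pr(B_k<N).$$

We write $z^+=\max(z,0)$.

**Theorem 3.4.2.** *For every $k\ge0$:*

1. $\mathrm{err}_k\le E(N-B_k)^+$;
2. $\sum_{l\ge k}\mathrm{err}_l\le\sum_{l\ge k}p_l$;
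3. $\mathrm{err}_k\le e\,p_k$.

The idea of the proof is to replace the usual absolute error bound by a random one, $Z_k$. Like the usual bound, it shrinks by the factor $c$ in expectation. However, it may jump across any interval that contains no distance, and in this way it reaches zero in finite time.

We first locate such intervals. The theorem is trivial if $m=0$, so assume otherwise. Take a minimum spanning tree of $S$ with edge lengths $m$, and let $w_1\le\dots\le w_\nu$ be its positive edge lengths. Thus $1\le\nu\le N$. Put $W_0=0$ and $W_j=w_1+\dots+w_j$.

If $W_{j-1}<w_j$, we call the open interval $(W_{j-1},w_j)$ a *gap*. It lies inside $(W_{j-1},W_j)$, so the gaps are disjoint. Note that $(0,w_1)$ is always a gap.

**Lemma 3.4.3.** *No value of $m$ exceeds $W_\nu$ or lies in a gap.*

*Proof.* The distance $m(s,t)$ is at most the length of the tree path from $s$ to $t$, and hence at most $W_\nu$. By minimality of the tree, each edge of that path has length at most $m(s,t)$. So if $m(s,t)<w_j$, the positive edges of the path are among the first $j-1$, and $m(s,t)\le W_{j-1}$. □

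Define a Markov chain on $[0,W_\nu]$, starting from $Z_0=W_\nu$, as follows.

- If $cZ_k$ lies in no gap, then $Z_{k+1}=cZ_k$.
- If $cZ_k$ lies in a gap, then $Z_{k+1}$ is one of the two endpoints of that gap, chosen so that its conditional mean is $cZ_k$.

The chain never enters a gap, and $0$ is absorbing. If a function $f$ is affine on the closure of each gap, then

$$Ef(Z_{k+1})=Ef(cZ_k).\tag{3.3}$$

Put $\pi_k=\Pr(Z_k>0)$. This sequence is nonincreasing.

**Lemma 3.4.4.** *For every $k$ and every pair $x$, we have $m_k(x)\ge E\,(m(x)-Z_k)^+$. In particular, $\mathrm{err}_k\le\pi_k$.*

*Proof.* For $k=0$ both sides are zero. Assume the claim for $k$ and fix $x$. Let $H$ be the event $cZ_k<m(x)$, and put $\alpha=\Pr(H)$ and $z=E[Z_k1_H]$. For every pair $x'$,

$$m_k(x')\ge E\big[(m(x')-Z_k)1_H\big]=\alpha m(x')-z.$$

By (3.1), $m_{k+1}\ge\alpha m-cz$. At $x$ this reads

$$m_{k+1}(x)\ge E\,(m(x)-cZ_k)^+.$$

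Since $m(x)$ lies in no gap, (3.3) lets us replace $cZ_k$ by $Z_{k+1}$. This completes the induction. The last assertion follows by restricting the expectation to the event $Z_k=0$. □

**Lemma 3.4.5.** *Both $\pi_k$ and $q\sum_{l\ge k}\pi_l$ are at most $E(N-B_k)^+$.*

*Proof.* Let $\Psi$ be affine on each $[W_{j-1},W_j]$, with $\Psi(W_j)=j$ for $0\le j\le\nu$. Put $Y_k=\Psi(Z_k)$.

Suppose $Z_k\in(W_{j-1},W_j]$. As $Z_k$ lies in no gap, $Z_k\ge w_j$. The slopes of $\Psi$ on $[0,W_j]$ are at least $1/w_j$, so $\Psi(Z_k)-\Psi(cZ_k)\ge qZ_k/w_j\ge q$. Thus

$$\Psi(cZ_k)\le Y_k-q\qquad\text{whenever }Z_k>0.\tag{3.4}$$

For an integer $i\ge0$, put $f_k(i)=E(Y_k-i)^+$. The function $(\Psi-i)^+$ is affine on each $[W_{j-1},W_j]$, so (3.3) applies to it. Using (3.4) and then convexity, we get

$$f_{k+1}(i)=E\big(\Psi(cZ_k)-i\big)^+\le E\,(Y_k-q-i)^+\le c\,f_k(i)+q\,f_k(i+1).$$

Here the event $Z_k=0$ contributes zero to every term. The numbers $E(N-i-B_k)^+$ satisfy the same recursion with equality, and $f_0(i)=(\nu-i)^+\le(N-i)^+$. By induction,

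$$EY_k=f_k(0)\le E(N-B_k)^+.$$

If $Z_k>0$ then $Z_k\ge w_1$, so $Y_k\ge1$. Hence $\pi_k\le EY_k$. Also, (3.3) and (3.4) give $EY_{l+1}\le EY_l-q\pi_l$. Summing over $l\ge k$ gives $q\sum_{l\ge k}\pi_l\le EY_k$. □

*Proof of theorem 3.4.2.* Item 1 follows from the last two lemmas. Since $E(N-B_l)^+-E(N-B_{l+1})^+=qp_l$, we have $E(N-B_k)^+=q\sum_{l\ge k}p_l$. Lemma 3.4.5 therefore gives

$$\sum_{l\ge k}\pi_l\le\sum_{l\ge k}p_l,\tag{3.5}$$

which proves item 2.

For item 3 we use a standard device for passing from summed tails to tails (see [1]). Put $\pi_l=p_l=1$ for $l<0$, so that (3.5) holds for every integer $k$. The ratio $p_{l+1}/p_l$ equals $1$ for $l<N-1$. For $l\ge N-1$ it equals

$$1-q\Pr(B_l=N-1\mid B_l\le N-1).$$

The conditional probability is nondecreasing in $l$, because $\binom lj/\binom l{N-1}$ is nonincreasing in $l$ for each $j\le N-1$. So the ratios $p_{l+1}/p_l$ are nonincreasing on the integers.

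If $k<N$ then $p_k=1$, and there is nothing to prove. Otherwise put $\theta=p_{k+1}/p_k\in(0,1)$. Then $p_l\le p_k\theta^{\,l-k}$ for every integer $l$. For any integer $h\ge0$, (3.5) gives

$$(h+1)\,\pi_k\le\sum_{l\ge k-h}\pi_l\le\frac{p_k}{\theta^h(1-\theta)}.$$

Choose $h$ with $\frac h{h+1}\le\theta\le\frac{h+1}{h+2}$. The function $\theta^h(1-\theta)$ is nonincreasing on this interval, so

$$(h+1)\,\theta^h(1-\theta)\ge\Big(\frac{h+1}{h+2}\Big)^{h+1}\ge\frac1e.$$

Hence $\mathrm{err}_k\le\pi_k\le e\,p_k$. □

## 3.5 An Algorithm

We obtain a stopping rule for the algorithm of [5] that does not involve the rewards or probabilities. It also tolerates relative errors in the updates. Since these errors may destroy the triangle inequality, we extend definition 2.1.1, and with it the RL functional, to arbitrary nonnegative functions on pairs.

**Corollary 3.5.1.** *Let $F$ be the functional of an RL metric $m$ with discount $c$. Let $0<\delta<1$ and $L=1+\ln(1/\delta)$, and suppose*

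$$k\ge\frac{N+\sqrt{2NL}+2L}{1-c}.$$

1. *The iterates satisfy $(1-\delta)m\le m_k\le m$.*
2. *Put $K=1+\delta(1-c)/N$. If $\tilde m_0=0$ and $F(\tilde m_l)/K\le\tilde m_{l+1}\le F(\tilde m_l)$ for all $l$, then $(1-\delta)^2m\le\tilde m_k\le m$.*

*Proof.* Put $h=kq-N\ge\sqrt{2NL}+2L$. Then $h(h-2L)\ge2NL$, so $h^2\ge2Lkq$. The Chernoff bound $\Pr(B_k\le kq-h)\le\exp(-h^2/(2kq))$ gives $ep_k\le e^{1-L}=\delta$. This proves item 1, for every $c$-discounted functional.

The extended $F$ is monotone, so $\tilde m_k$ lies between the $k$th iterates of $F/K$ and $F$. The functional $F/K$ is $c$-discounted. If $v$ is its fixed point, then $\tilde m_k\ge(1-\delta)v$ by item 1. Since $F(v)=Kv$, theorem 3.2.2 gives

$$m\le(1+\delta/N)^Nv\le e^\delta v\le v/(1-\delta).\qquad\square$$

# Chapter 4

# Lower Bounds

In this chapter we test the bounds on the ladder. Fix $n\ge2$ and an RL functional $F$ with weights $c_R$ and $c=c_T$, and put $q=1-c$.

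## 4.1 The Comparison Constants

**Theorem 4.1.1.** *For all $c<\lambda\le\mu$, no smaller constant makes theorem 3.2.2 true for $F$ on every $n$-state MDP.*

*Proof.* Use $L_n(\sigma,\epsilon)$ with $\sigma=\min(1,\lambda-c)$. On this MDP, $F(u)\le c_R\sigma+c\le\lambda$ for every $u\in\mathcal M$. So $F/\lambda$ and $F/\mu$ are contractions of $\mathcal M$ into itself. Let $u^\lambda$ and $u^\mu$ be their fixed points. These satisfy the hypotheses of theorem 3.2.2 with equality. By (2.2),

$$u^\lambda(N,0)=\frac{c_R\sigma}{\lambda-c}\Big(\frac{c\epsilon}{\lambda-c+c\epsilon}\Big)^{N-1},$$

and likewise for $\mu$. As $\epsilon\to0$, the ratio $u^\lambda(N,0)/u^\mu(N,0)$ tends to $\big(\frac{\mu-c}{\lambda-c}\big)^N$. □

The same example settles the other constants.

- Taking $v=u^{1\pm\eta}$ shows that both bounds in corollary 3.2.3 are sharp.
- Taking $\lambda=1$ and $\mu=K$ shows that corollary 3.3.1 is sharp when $\phi$ underlies an RL metric and $\psi=\phi/K$. This is the case used for the upper bound in corollary 3.3.2, so that bound is sharp too.
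- Let one action follow the ladder, and let every other action lead to state $0$ with reward zero. Averaging over actions then gives the functional $F/|A|$. So the constant $\big(\frac{|A|-c}{1-c}\big)^{n-1}$ between maximizing and averaging is sharp.

## 4.2 The Iterates

**Theorem 4.2.1.** *On $L_n(1,\epsilon)$, for every $k\ge0$,*

$$\lim_{\epsilon\to0}\frac{m_k(N,0)}{m(N,0)}=1-p_k.$$

*Proof.* Let $h_i$ be the probability that the ladder, started at state $N$, is at state $1$ at time $i$. Unrolling (2.2) gives

$$m_k(N,0)=c_R\sum_{i<k}c^ih_i,$$

and $m(N,0)$ is the full series.

Now $h_i$ is the probability of at least $N-1$ successes in $i$ trials with success probability $\epsilon$. So $h_i/\epsilon^{N-1}$ is at most $\binom i{N-1}$, and tends to this value as $\epsilon\to0$. Since $\sum_i\binom i{N-1}c^i=c^{N-1}/q^N$, dominated convergence shows that the ratio tends to

$$\sum_{i<k}\binom i{N-1}q^Nc^{\,i-N+1}.$$

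The term with index $i$ is the probability that, in trials with success probability $q$, the $N$th success occurs at trial $i+1$. The sum is therefore $\Pr(B_k\ge N)$. □

As $1-p_N=q^N$, theorem 3.4.1 is sharp. By Fatou's lemma, item 2 of theorem 3.4.2 is sharp for every $k$. For a single iterate we have the following.

**Corollary 4.2.2.** *Let $\mathrm{Err}_k$ be the supremum of $\mathrm{err}_k$ over all $n$-state MDPs. Then*

$$p_k\le\mathrm{Err}_k\le e\,p_k.$$

*Moreover, $\mathrm{Err}_k=p_k$ for $k\le n-1$, and $\mathrm{Err}_k/p_k\to1$ as $k\to\infty$.*

*Proof.* The two bounds are theorem 4.2.1 and item 3 of theorem 3.4.2. For $k<N$ we have $p_k=1$, and the case $k=N$ is theorem 3.4.1. As $k\to\infty$, $\Pr(B_k=N-1\mid B_k<N)\to1$. Hence $E(N-B_k)^+/p_k\to1$, and item 1 of theorem 3.4.2 gives the limit. □

Finally, fix $c$ and $\delta\in(0,1)$, and let $n$ grow. By the law of large numbers, $p_k\le\delta$ forces $k\ge(1-o(1))\,n/(1-c)$. The leading term in corollary 3.5.1 therefore cannot be improved.

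# Chapter 5

# Conclusion

## 5.1 Summary

We have bounded ratios of bisimulation metrics without reference to the rewards or transition probabilities. The contributions are:

- a sharp comparison inequality for approximate fixed points of discounted functionals;
- a characterization of the members of Ferns's class that agree with the RL metrics up to a factor depending on the MDP only through $n$;
- the worst-case relative error of the standard iteration, exactly for $k\le n-1$ and within a factor $e$ for all $k$;
- a stopping rule for relative accuracy that allows inexact updates.

## 5.2 Related Work

The class $m^\phi$, and the remark that its members are equivalent on each fixed MDP, come from [5]. The RL metrics also appear in [6], and build on [3] and [2]. The usual guarantee for the iteration is $m-m_k\le c^k$. It yields a relative bound only after division by the smallest positive distance, which has no positive lower bound in terms of $n$.

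Later analyses of inexact or perturbed bisimulation metrics, such as [11] and [12], likewise bound errors in the supremum norm. Metrics have also been compared qualitatively, through the uniformities [8] or topologies [13] they induce. Exact computation from rational data is studied by way of robust MDPs in [17] and [4]. We know of no earlier bound on the ratios considered here that is independent of the numerical data.

The closest results in spirit are the relative perturbation bounds of O'Cinneide [15] for stationary distributions and of Solan [16] for stochastic games. Their constants are governed by the number of states of the chain or game. A bisimulation metric is itself a value function on pairs of states [7, 17], but that representation has quadratically many states.

An argument that ignores the triangle inequality cannot recover the number $n-1$. To see this, take two deterministic cycles of lengths $l$ and $l+1$. Replace the reward distance by the indicator of a single pair, with one state in each cycle. Some pair needs $l(l+1)-1$ steps to reach that one, so its iterates vanish for quadratically many rounds although their limit is positive.

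Several ideas in the proofs have precedents. Theorem 3.4.1 is a quantitative form of Moore's bound [14] on the length of a distinguishing experiment. The counting of components in lemma 3.2.1 is the argument behind the equivalence test of Hopcroft and Karp [10]. That a metric on $n$ points has only $O(n)$ significant scales, which underlies lemma 3.4.3, is familiar in metric algorithms (see, for example, [9]). The passage from summed tails to log-concave tails at the cost of a factor $e$ is known from the work of Pinelis and Bentkus; see [1].

## 5.3 Future Work

1. **The factor $e$.** For $k\ge n$ we have not determined $\mathrm{Err}_k$ exactly. We conjecture that it equals $p_k$, that is, that $m_k\ge\Pr(B_k\ge n-1)\,m$ on every MDP.

2. **Undiscounted metrics.** When $c(\phi)\ge1$, theorem 3.3.3 shows that $m^\phi$ is not comparable with an RL metric by a factor depending only on $n$. It does not say which of these metrics are comparable with one another.

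3. **Factored MDPs.** Here $n$ is exponential in the number of state variables. It would be useful to identify structure under which the exponent $n-1$ can be replaced by a much smaller quantity.
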